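\documentclass{article}

\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[noend,algoruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\Dh}{\Delta(\mathcal{H})}
\newcommand{\dd}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\er}{er_{\mathcal{D}}}

\title{A Short Proof that a Majority of AdaBoosts is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Boosting builds an accurate classifier out of many inaccurate ones. H\o gsgaard, Larsen and Mathiasen proved that a majority vote of five AdaBoost classifiers, trained on disjoint parts of the data, has optimal expected error. We give a proof whose core is a single chain of five inequalities. The idea is to run the textbook Rademacher argument for margins with every example weighted by the probability that AdaBoost misclassifies it. The second moment of this probability then appears on both sides of the resulting inequality, and we solve for it. The proof needs no level sets, conditional distributions or tail estimates, and it works equally well for a majority of three.
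\end{abstract}

\section{Introduction}
A Boosting algorithm calls a simple base learner many times and lets the resulting hypotheses vote. The best known example is AdaBoost~\cite{FS97}. In round $t$ it requests a hypothesis $h_t:\cX\to\{-1,1\}$ that does well on a weighted version of the training set, and then moves weight to the examples that $h_t$ got wrong. Its final prediction is the sign of a convex combination of the $h_t$.

\paragraph{Weak-to-Strong Learning.}
For a distribution $\dd$ on $\cX\times\{-1,1\}$, write $\er(h)=\p_{(x,y)\sim\dd}[h(x)\ne y]$. A \emph{$\gamma$-weak learner} receives a fixed number of samples from whichever distribution it is called on. With probability at least a fixed positive constant, it returns a hypothesis with error at most $1/2-\gamma$ under that distribution. Its hypotheses come from a set $\h\subseteq\{-1,1\}^{\cX}$ of VC-dimension $d\ge1$. The task is to make the error as small as possible, given such a learner and $m$ samples from $\dd$.

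\paragraph{Sample Complexity.}
Larsen and Ritzert~\cite{LR22} showed that the best worst-case error at constant confidence is $\Theta(d/(\gamma^2m))$. AdaBoost by itself can miss this rate by a logarithmic factor~\cite{HLR23}. The first optimal algorithms took a vote among polynomially~\cite{LR22} or logarithmically~\cite{L23} many runs of AdaBoost. H\o gsgaard, Larsen and Mathiasen~\cite{HLM24} then proved that five runs give the optimal rate in expectation. They conjectured that three suffice, and H\o gsgaard and Larsen~\cite{HL25} confirmed this by proving a new margin bound.

\subsection{Our Contributions}
We give a short proof of the main theorem of~\cite{HLM24}. It concerns the case $k=5$ of Algorithm~\ref{alg:maj}.

\begin{algorithm}[h]
  \DontPrintSemicolon
  \KwIn{A sequence $S$ of $m\ge k$ labeled examples and a weak learner $\cW$.}
  Cut $S$ into disjoint blocks $S_1,\dots,S_k$ of $n=\lfloor m/k\rfloor$ examples each.\;
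  \For{$j=1,\dots,k$}{
    Let $f_{S_j}$ be the convex combination found by $\lfloor 2\gamma^{-2}\ln n\rfloor+1$ rounds of AdaBoost on $S_j$ using $\cW$.\;
  }
  \Return{$g=\sign\big(\sum_j\sign(f_{S_j})\big)$}
  \caption{\textsc{Majority-of-$k$}$(S,\cW)$}\label{alg:maj}
\end{algorithm}

\begin{theorem}[\cite{HLM24} for $k=5$, and \cite{HL25} for $k=3$]\label{thm:main}
Let $k\in\{3,5\}$, let $\dd$ be a distribution on $\cX\times\{-1,1\}$, and let $\cW$ be a $\gamma$-weak learner whose hypothesis set has VC-dimension $d$. The output $g$ of \textsc{Majority-of-$k$} on $S\sim\dd^m$ satisfies
\[
\E[\er(g)]=O\left(\frac{d}{\gamma^2m}\right).
\]
\end{theorem}

Our contribution is the proof. Apart from basic probability, it uses the margin guarantee of AdaBoost and the three textbook facts behind the \emph{slow} rate $O(\sqrt{d/(\gamma^2m)})$. The proof in~\cite{HLM24} also rests on all four. It takes the slow rate as its starting point and then upgrades it in several stages. We show that inserting one weight into the derivation of the slow rate gives the optimal rate directly.

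\section{Previous Analyses of Majority Votes}\label{sec:previous}
Let $p(z)$ be the probability that a classifier trained on $n$ random examples errs on the example $z=(x,y)$. Then $r$ independent classifiers all err on $z$ with probability $p(z)^r$. A majority of five is therefore controlled by $\E[p^3]$, and a majority of three by $\E[p^2]$. We borrow this reduction from Aden-Ali et al.~\cite{AHLZ24}, who used it for realizable PAC learning. Bounding a vote by the overlap of its members' errors goes back to Simon~\cite{S15}.

Following~\cite{AHLZ24}, the proof in~\cite{HLM24} estimates $p$ one level set at a time, in four steps.
\begin{enumerate}
\item It quotes the high-probability form of the slow margin bound.
\item It transfers this bound to $\dd$ conditioned on a set $R$. This takes a case distinction on the mass of $R$, a Chernoff bound for the number of samples in $R$, conditioning on that number, and the integration of a tail bound.
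\item It applies the result to $R_i=\{2^{-i}<p\le2^{1-i}\}$ and deduces that $R_i$ has mass $O(4^id/(\gamma^2n))$.
\item It sums over $i$. The series converges for $\E[p^3]$, but not for $\E[p^2]$.
\end{enumerate}

Later work has improved these steps. H\o gsgaard and Larsen~\cite{HL25} reach three voters with a nearly tight margin bound, proved through fat shattering and $\ell_\infty$ covering numbers. H\o gsgaard~\cite{H26} obtains the tight margin bound by a much shorter argument, which combines Rademacher complexity, a ghost sample and Sauer's lemma. Either bound can replace the first step, but the other steps are then still needed. For consistent classifiers from a VC class, Rawal and Zhivotovskiy~\cite{RZ26} show that a majority of three is optimal even with high probability. Their streamlined argument also conditions on level sets and then integrates over the level.

Our proof has no counterpart of steps 2--4, and needs the argument behind step 1 only in expectation. That argument is due to Koltchinskii and Panchenko~\cite{KP02}, see also~\cite{BM02}. Getting a fast rate by solving an inequality of the form $Q\le A\sqrt Q$ is familiar from local Rademacher complexities~\cite{BBM05}. What is new, to our knowledge, is to produce such an inequality by using $p$ itself as a weight in the loss.

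\section{Analysis of \textsc{Majority-of-$k$}}\label{sec:analysis}
We first describe the idea. The quantity $Q=\E[p^2]$ can be read in two ways. It is the expected error of a single AdaBoost when a mistake on $z$ costs $p(z)$. It is also the squared $L_2$ norm of that cost function. Now the slow margin bound scales with the $L_2$ norm of the costs, so the first quantity is at most $O(\sqrt{d/(\gamma^2n)})$ times the square root of the second:
\[
Q\le O\Big(\sqrt{d/(\gamma^2n)}\Big)\cdot\sqrt Q .
\]
Hence $Q$ is at most the square of the slow rate, which is the optimal rate.

\subsection{Formal Analysis}
\paragraph{Preliminaries.}
Let $\Dh$ be the set of convex combinations of hypotheses in $\h$. As in~\cite{HLM24}, a \emph{$\theta$-margin algorithm} maps a sample $S=(z_1,\dots,z_n)$, where $z_i=(x_i,y_i)$, to some $f_S\in\Dh$ with $y_if_S(x_i)\ge\theta$ for all $i$. It may be randomized. In that case different runs use independent coins, and $\p_S$ and $\E_S$ also average over the coins. We make the usual measurability assumptions. Throughout, $\sigma_1,\sigma_2,\dots$ are uniform signs, independent of each other and of everything else.

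We use the following standard facts.
\begin{description}
\item[(F1) Margins] \cite[Section 5.4.1]{SF12}. If AdaBoost runs on $n$ examples for more than $2\gamma^{-2}\ln n$ rounds, and every $h_t$ has weighted error at most $1/2-\gamma$, then its output $f\in\Dh$ has $y_if(x_i)\ge\gamma/2$ for all $i$. (See~\cite[Lemma 2]{H26} for an explicit count of rounds.)

\item[(F2) Symmetrization] \cite[Lemma 26.2]{SB14}. For a fixed, uniformly bounded class $\mathcal L$ of real functions and $S\sim\dd^n$,
\[
\E_S\sup_{\ell\in\mathcal L}\Big(\E_{z\sim\dd}[\ell(z)]-\frac1n\sum_{i=1}^n\ell(z_i)\Big)\le\frac2n\,\E_{S,\sigma}\sup_{\ell\in\mathcal L}\sum_{i=1}^n\sigma_i\ell(z_i).
\]

\item[(F3) Contraction] \cite[Lemma 26.9]{SB14}. For a bounded set $V\subseteq\mathbb R^n$ and $L$-Lipschitz maps $\phi_i:\mathbb R\to\mathbb R$,
\[
\E_\sigma\sup_{v\in V}\sum_{i=1}^n\sigma_i\phi_i(v_i)\le L\,\E_\sigma\sup_{v\in V}\sum_{i=1}^n\sigma_iv_i .
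\]

\item[(F4) Dudley's bound] \cite{D78}, see \cite[Section 8.3]{V18}. There is a universal constant $C$ such that for all $x_1,\dots,x_N\in\cX$, not necessarily distinct,
\[
\E_\sigma\max_{h\in\h}\sum_{i=1}^N\sigma_ih(x_i)\le C\sqrt{dN}.
\]
\end{description}
We follow the standard conventions for AdaBoost. A call to $\cW$ whose weighted error exceeds $1/2-\gamma$ is repeated until it succeeds, and a hypothesis with weighted error $0$ is returned at once. By (F1), AdaBoost is then a $(\gamma/2)$-margin algorithm. As in~\cite{HLM24}, this is the only property of it that we use.

\paragraph{Analysis.}
Theorem~\ref{thm:main} follows from a bound on the second moment of the error probability.

\begin{lemma}\label{lem:moment}
Let $0<\theta\le1$, let $f_S$ be the output of a $\theta$-margin algorithm on $S\sim\dd^n$, and put $p(x,y)=\p_S[yf_S(x)\le0]$. Then
\[
\E_{z\sim\dd}[p(z)^2]\le\frac{16C^2d}{\theta^2n}.
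\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $g$ errs on a fixed $z=(x,y)$, then $yf_{S_j}(x)\le0$ for at least two indices $j$. The runs are independent, so this has probability at most $\binom k2p(z)^2\le10p(z)^2$. Average over $z\sim\dd$ and apply Lemma~\ref{lem:moment} with $\theta=\gamma/2$ and $n=\lfloor m/k\rfloor\ge m/10$.
\end{proof}

To prove Lemma~\ref{lem:moment} we need (F4) with weights. Up to the constant, this is a case of the classical maximal inequality for VC classes with an envelope~\cite[Sections 2.6 and 2.14]{VW96}. We derive it from (F4) below, so that nothing beyond (F1)--(F4) is assumed.

\begin{lemma}\label{lem:weights}
For all $x_1,\dots,x_n\in\cX$ and $w\in[0,\infty)^n$,
\[
F(w):=\E_\sigma\max_{h\in\h}\sum_{i=1}^n\sigma_iw_ih(x_i)\le2C\sqrt d\,\|w\|_2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Let $Q=\E_{z\sim\dd}[p(z)^2]\le1$. For $f\in\Dh$ and $z=(x,y)$, define the weighted hinge loss
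\[
\ell_f(z)=p(z)\max\{0,\,1-yf(x)/\theta\}\in[0,2/\theta].
\]
The function $p$ does not depend on the realized sample, so $\{\ell_f:f\in\Dh\}$ is a fixed class. The margin condition gives $\ell_{f_S}(z_i)=0$ for every $i$. For a fixed $z$ we have $\ell_{f_S}(z)\ge p(z)$ whenever $yf_S(x)\le0$, and hence $\E_S[\ell_{f_S}(z)]\ge p(z)^2$. These two observations give the first line of
\begin{align*}
Q&\le\E_S\Big[\E_{z\sim\dd}[\ell_{f_S}(z)]-\frac1n\sum_{i=1}^n\ell_{f_S}(z_i)\Big]\\
&\le\frac2n\,\E_{S,\sigma}\sup_{f\in\Dh}\sum_{i=1}^n\sigma_i\ell_f(z_i)&&\text{by (F2)}\\
&\le\frac2{\theta n}\,\E_{S,\sigma}\sup_{f\in\Dh}\sum_{i=1}^n\sigma_ip(z_i)f(x_i)&&\text{by (F3)}\\
&\le\frac{4C\sqrt d}{\theta n}\,\E_S\Big[\Big(\sum_{i=1}^np(z_i)^2\Big)^{1/2}\Big]&&\text{by Lemma~\ref{lem:weights}}\\
&\le\frac{4C\sqrt d}{\theta n}\sqrt{nQ}&&\text{by Jensen's inequality.}
\end{align*}
In the third line, (F3) is applied for fixed $S$ with $v_i=p(z_i)f(x_i)$ and the $(1/\theta)$-Lipschitz maps $\phi_i(t)=\max\{0,\,p(z_i)-y_it/\theta\}$. In the fourth, the sum is linear in $f$, so its supremum over $\Dh$ is its maximum over $\h$. If $Q>0$, divide by $\sqrt Q$ and square.
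\end{proof}

It remains to prove Lemma~\ref{lem:weights}. We simulate the weights by repeating points, and apply Jensen's inequality as in the usual comparison of Rademacher and Gaussian averages~\cite[Chapter 4]{LT91}.

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
For a positive integer $K$, list each $x_i$ exactly $k_i=\lceil Kw_i^2\rceil$ times and give every copy its own uniform sign. Let $B_i$ be the sum of these $k_i$ signs. The $B_i$ are independent and symmetric, so $(B_i)_i$ has the same distribution as $(\sigma_i|B_i|)_i$. As a finite average of maxima of finitely many linear functions, $F$ is convex, continuous and positively homogeneous. Jensen's inequality and (F4), applied to the list of copies, give
\[
F(\E|B_1|,\dots,\E|B_n|)\le\E\,F(|B_1|,\dots,|B_n|)=\E\max_{h\in\h}\sum_{i=1}^nB_ih(x_i)\le C\sqrt{d\textstyle\sum_ik_i}.
\]
Divide by $\sqrt K$ and let $K\to\infty$. Since $B_i$ is a simple random walk after $k_i$ steps, $\E|B_i|/\sqrt K\to\sqrt{2/\pi}\,w_i$. In the limit we get $\sqrt{2/\pi}\,F(w)\le C\sqrt d\,\|w\|_2$, and $\sqrt{\pi/2}<2$.
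\end{proof}

\paragraph{Remark.}
Repeating failed calls to $\cW$ indefinitely is only a convenience. Suppose instead that $f_S\in\Dh$ may violate the margin condition with probability $\eta$. The empirical loss in the proof of Lemma~\ref{lem:moment} then has expectation at most $2\eta/\theta$. The same chain gives $Q\le A\sqrt Q+2\eta/\theta$ with $A^2=16C^2d/(\theta^2n)$, and so $Q\le A^2+4\eta/\theta$. Theorem~\ref{thm:main} therefore also holds for any implementation with $\eta=O(1/n)$.

\end{document}
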